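\documentclass[10pt, onecolumn, a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pm}{\mathtt{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Global trajectory tracking for frictionless robotic arms with position feedback saturated just above the mean feedforward torque}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how small the saturation levels of a position feedback may be when it is added to gravity compensation and inverse-dynamics feedforward. We consider frictionless, fully actuated arms with revolute joints and a known model, and references whose first three derivatives are bounded. Uniform global asymptotic tracking is possible as soon as each level exceeds the magnitude of the long-time \emph{mean} of the corresponding feedforward torque, however large its peak. The controller is hybrid and includes a recovery maneuver whose existence is proved nonconstructively. Its transient time has the optimal order in the initial error. The threshold is sharp for arms whose inertia matrix depends on one joint angle, which refutes an earlier claim that any positive levels suffice. The proof rests on a controllability theorem: an arbitrarily weak input steers a fully actuated mechanical system on a torus between any two states, against a bounded Lipschitz force of any size whose time average does no mean work on free motions.
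\end{abstract}

\section{Introduction}

Robotic arms are usually described by Euler--Lagrange or port-Hamiltonian (pH) models, whose energy balance is the starting point of passivity-based control. For set-point regulation this balance gives a strong conclusion: once gravity is compensated, a position feedback with arbitrarily small saturation levels is globally stabilizing \cite{LKOS,BCS}. To follow a moving reference, one adds the inverse-dynamics torque as a feedforward signal. Far from the reference this signal no longer matches the motion of the arm, and it can inject energy indefinitely. How strong must the feedback be to overcome it?

Several partial answers are known. In \cite{LN}, tracking with bounded torques and position measurements is achieved semi-globally. The global bounded designs of \cite{AGUI,ZAS} rely on viscous friction. The global position-feedback design of \cite{ROS} needs no friction, but its torques are unbounded. Van der Veen, Borja, and Scherpen \cite{VBS} propose a simple saturated law that needs neither friction nor velocities, and assert that it tracks globally for \emph{all} positive saturation levels. Their argument evaluates the desired dynamics along the actual motion and the feedforward along the reference, and these two choices are incompatible in general. The question they raise remains: can a feedback that is much weaker than the feedforward achieve global tracking?

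The main contribution of this work is an affirmative answer with an explicit threshold. For a known, frictionless, fully actuated arm with revolute joints, and a reference with three bounded derivatives, it suffices that each saturation level $\alpha_i$ exceed the magnitude $\bar f_i$ of the mean feedforward torque of that joint (Proposition \ref{pro:track}). If the inertia matrix depends on one joint angle, this bound cannot be lowered by any controller, even with full state measurements (Proposition \ref{pro:sharp}). The results relate to earlier work as follows.
\begin{itemize}
\item In contrast to \cite{LN,AGUI,ZAS,ROS}, we obtain global convergence with bounded torques, no friction, and no velocity measurements. Moreover, the feedback need not be able to cancel the feedforward.
\item We keep the architecture of \cite{VBS} and use its control law near the reference. Its global claim is false for its own arm model (Section \ref{sec:pera}). We add a recovery mode, whose inputs are not given in closed form.
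\item The classical theorems on controllability with small inputs require a recurrent drift or a conserved quantity \cite{LOB,BON,HAI}. A forced arm has neither in general, and time-dependent forces can drive the energy of a mechanical system to infinity \cite{GT}. Proposition \ref{pro:weak} needs no conserved quantity for the forced system and no recurrence of the force in time.
\item The closest mathematical work is the ``feeble fish'' theorem of Burago, Ivanov, and Novikov \cite{BIN1,BIN2}. From it we take the ideas of splitting off the mean, growing the reachable set by isoperimetry, and intersecting forward and backward reachable sets. Our auxiliary density is akin to the weights in \cite{KS}. Those works treat bounded drifts with small \emph{spatial} mean and inputs acting in every direction. Here the drift is quadratic in the momenta, the input acts only on the momenta, and the cancellation occurs in \emph{time}, across a fast and possibly chaotic motion. The new estimate that handles this is Lemma \ref{lem:flux}.
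\end{itemize}

Section \ref{sec:prel} introduces the model and states the problem. Section \ref{sec:cd} proves the controllability theorem, constructs the controller, and shows that the threshold is sharp. Section \ref{sec:pera} applies the results to the Philips Experimental Robot Arm (PERA), and Section \ref{sec:con} lists what remains open.

\section{Preliminaries and problem formulation}\label{sec:prel}

We write $|\cdot|$ for the Euclidean norm, the volume of a set, and the total variation of a measure, and $e_i$ for the canonical basis vectors. The positive constants $c,C$ may change from line to line. They may depend on the system, the reference, and the input bounds, but never on the initial time, the initial state, or the speed scale $v$.

\subsection{pH representation of the arm}

Consider
\begin{equation}\label{plant}
\dot q=\partial_pH,\qquad \dot p=-\partial_qH+u,\qquad H=K+V(q),\qquad K=\tfrac12p^\top M^{-1}(q)p,
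\end{equation}
with $q,p,u\in\R^n$.

\begin{assumption}\label{a1}
$M$ is smooth, symmetric, positive definite, and $2\pi$-periodic in each $q_i$. The potential $V$ is smooth and has a bounded gradient.
\end{assumption}

\begin{assumption}\label{a2}
The reference $q_d:[0,\infty)\to\R^n$ is of class $C^3$, and its first three derivatives are bounded.
\end{assumption}

Both assumptions are in force throughout. Let $p_d=M(q_d)\dot q_d$. The feedforward torque
\begin{equation}\label{ff}
f_i(t)=\dot p_{d,i}-\tfrac12\dot q_d^\top\,\partial_{q_i}M(q_d)\,\dot q_d
\end{equation}
is bounded and Lipschitz. As in \cite{VBS}, we apply $u=\nabla V(q)+f(t)+\hat u$, which gives
\begin{equation}\label{loop}
\dot q=\partial_pK,\qquad \dot p=-\partial_qK+f(t)+\hat u .
\end{equation}
The reference solves \eqref{loop} with $\hat u=0$. Set
\[
\tilde q=q-q_d,\qquad \tilde x=(\tilde q,\dot{\tilde q}),\qquad \cT(\tilde x)=1+|\dot{\tilde q}|+|\tilde q|^{1/2}.
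\]
The error $\tilde q$ is not reduced modulo $2\pi$.

\begin{definition}[Mean feedforward torque]
\[
\bar f_i:=\limsup_{T\to\infty}\ \sup_{s\ge0}\left|\frac1T\int_s^{s+T}f_i(t)\,dt\right|.
\]
\end{definition}

\noindent\textbf{Problem setting.} Given levels $\alpha_i>0$, find a feedback $\hat u$ such that:
\begin{itemize}
\item[\textbf{O1}] $\hat u$ depends causally on $q$ and uses no other measurement.
\item[\textbf{O2}] $|\hat u_i(t)|\le\alpha_i$ for all $t$ and $i$.
\item[\textbf{O3}] $|\tilde x(t)|\le b(|\tilde x(t_0)|,t-t_0)$ for one function $b$ of class $\mathcal{KL}$, all initial states of the arm, and all $t\ge t_0\ge0$.
\end{itemize}
A piecewise continuous input that satisfies \textbf{O2} is called \emph{admissible}.

\begin{remark}
For a periodic reference, $\bar f_i$ is the absolute value of the average of $f_i$ over one period. Since $p_d$ is bounded, only the second term of \eqref{ff} contributes to $\bar f_i$. That term does not involve $\ddot q_d$.
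\end{remark}

\subsection{Free motions and neutral forces}

Factor $M^{-1}=\Psi\Psi^\top$ and let $\Pm=\Psi^\top(q)p$, as in \cite{VBS}, so that $K=|\Pm|^2/2$. Since $\dot K$ equals the applied force times $\dot q$, every bounded force gives
\begin{equation}\label{speed}
\big|\,|\Pm(t)|-|\Pm(s)|\,\big|\le C|t-s|.
\end{equation}
In particular, solutions exist for all time.

Let $\mathbb T^n=\R^n/2\pi N\Z^n$, where $N$ is a positive integer, equal to one unless stated otherwise. On $\cX=\mathbb T^n\times\R^n$, with volume $dq\,dp$, define $B_v=\{|\Pm|<v\}$. Then $|B_v|=v^n|B_1|$. Let $X$ be the Hamiltonian vector field of $K$ and $\varphi_t$ its flow, whose orbits we call \emph{free motions}. This flow preserves the volume and every $B_v$. The dilation $D_v(q,p)=(q,vp)$ satisfies
\begin{equation}\label{dil}
\varphi_t\circ D_v=D_v\circ\varphi_{vt}.
\end{equation}
For a continuous field $G:\mathbb T^n\to\R^n$, its mean power along the free motion starting at $x$ is
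\[
\mathcal W[G](x)=\lim_{L\to\infty}\frac1L\int_0^LG(q(\tau))^\top\dot q(\tau)\,d\tau .
\]
By Birkhoff's theorem, the limit exists for almost every $x$.

\begin{definition}[Neutral force]\label{def:neutral}
A force $F:\R\times\mathbb T^n\to\R^n$ that is bounded, Lipschitz, and $C^1$ in $q$ is \emph{neutral} if
\[
\lim_{T\to\infty}\ \sup_{s\in\R}\left\|\mathcal W\Big[\frac1T\int_s^{s+T}F(t,\cdot)\,dt\Big]\right\|_{L^2(B_1)}=0 .
\]
\end{definition}

A bounded Lipschitz force $f^0(t)$ with a bounded primitive is neutral. It remains neutral if the gradient of a smooth periodic potential is added.

\subsection{A Sobolev--Poincar\'e inequality}

\begin{lemma}\label{lem:sp}
Let $Y_1,\dots,Y_m$ be smooth vector fields on a connected manifold $\Omega$ with a smooth volume. Suppose that they and their iterated Lie brackets span every tangent space. For each relatively compact open $\Omega'\subset\Omega$ there are $r>1$ and $C$ such that
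\[
\inf_{a\in\R}\|g-a\|_{L^r(\Omega')}\le C\sum_j|Y_jg|(\Omega)
\]
for every bounded $g$ whose distributional derivatives $Y_jg$ are finite measures.
\end{lemma}

For small Carnot--Carath\'eodory balls this is proved in \cite{FLW,GN}. The form above follows by covering a compact connected set containing $\Omega'$ with finitely many such balls and comparing the constants $a$ on their overlaps.

\section{Control design}\label{sec:cd}

The design has two parts. We first show that an admissible input can bring any state to the reference, and we bound the time this takes. We then show how to select that input, and how to stay on the reference, using positions only.

\subsection{Growth of the reachable set}

Fix a neutral force $F$ and a number $\varepsilon>0$. On $\cX$, consider
\begin{equation}\label{forced}
\dot q=\partial_pK,\qquad \dot p=-\partial_qK+F(t,q)+w,\qquad \sup_t|w(t)|<\varepsilon,
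\end{equation}
with $w$ piecewise continuous. Let $\cR_t$ be the set reachable at time $t>t_0$ from a state $x_0$ at time $t_0$. Write $\chi(t,\cdot)=\chi_t$ for its indicator function.

\begin{lemma}\label{lem:mu}
\textbf{(i)} The set $\{(t,x):t>t_0,\ x\in\cR_t\}$ is open. If $x_0\in B_v$ and $v\ge1$, then $|\cR_{t_0+1}|\ge cv^{-4n}$.

\textbf{(ii)} The distribution $\mu:=(\partial_t+X+F^\top\partial_p)\chi$ is a nonnegative measure on $(t_0,\infty)\times\cX$, and
\begin{equation}\label{dom}
|(\partial_t+X)\chi|+\sum_j|\partial_{p_j}\chi|\le C\mu .
\end{equation}
\end{lemma}

\begin{proof}
(i) By full actuation, every path $q(\cdot)$ determines its input. Take a path allowed by \eqref{forced}, extend it slightly in time, and add a small cubic polynomial with a double zero at $t_0$. The input changes uniformly little, while the final position and velocity sweep a neighborhood of their original values. This proves openness. On $[t_0,t_0+1]$, the path with $w=0$ satisfies $|\dot q|\le Cv$ and $|\ddot q|\le Cv^2$. Coefficients of size $cv^{-2}$ are therefore allowed, which gives the volume bound.

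(ii) For constant $w$ with $|w|<\varepsilon$, the flow of $\partial_t+X+(F+w)^\top\partial_p$ preserves $dt\,dq\,dp$, and $\chi$ is nondecreasing along it. Hence $\mu+w^\top\partial_p\chi$ is a nonnegative distribution, and thus a measure. The choices $w=0$ and $w=\pm\varepsilon e_j/2$ give $\mu\ge0$ and $|\partial_{p_j}\chi|\le2\mu/\varepsilon$. Finally, $(\partial_t+X)\chi=\mu-F^\top\partial_p\chi$, and $F$ is bounded.
\end{proof}

The flow with $w=0$ preserves volume and maps $\cR_s$ into $\cR_t$ for $s<t$. Hence $|\cR_t|$ is nondecreasing, and $t\mapsto\chi_t\in L^1$ is continuous outside a countable set. All time slices below are taken outside this set. By \eqref{speed}, $\cR_t$ is bounded on bounded time intervals. For any smooth function $\psi$ of $K$, we have $X\psi=0$, so the definition of $\mu$ gives
\begin{equation}\label{bal}
\int\chi_b\psi-\int\chi_a\psi=\int_{(a,b)\times\cX}\psi\,d\mu+\int_a^b\!\!\int\chi\,F^\top\partial_p\psi .
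\end{equation}
The first term on the right is the volume gained through the input. The second is the flux caused by the force. The next two lemmas bound the gain from below and the flux from above. In them, $J$ is a bounded open interval with closure in $(t_0,\infty)$, and
\[
\rho_v(t)=\frac{|\cR_t\cap B_v|}{|B_v|},\qquad o_v(t)=\min\{\rho_v(t),1-\rho_v(t)\}.
\]

\begin{lemma}\label{lem:iso}
There is $\theta\in(0,1)$ such that, if $v\ge1$ and $|J|\ge1$, then
\begin{equation}\label{iso}
o_v(s)^\theta\le\frac{Cv^{1-n}}{|J|}\,\mu(J\times B_{2v})
\end{equation}
for all $s$ in a subset of $J$ of positive measure.
\end{lemma}

\begin{proof}
The interval $J$ contains $\lfloor v|J|\rfloor$ disjoint intervals of length $1/v$. One of them, $I=(a,a+1/v)$, satisfies $\mu(I\times B_{2v})\le2\mu(J\times B_{2v})/(v|J|)$. On $\Omega=(0,1)\times B_2$, put $g(\tau,q,p)=\chi(a+\tau/v,q,vp)$. Under this change of variables, $\partial_pg$ corresponds to $v\,\partial_p\chi$, the derivative $(\partial_\tau+X)g$ corresponds to $v^{-1}(\partial_t+X)\chi$, and volume is multiplied by $v^{1-n}$. By \eqref{dom},
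\[
|(\partial_\tau+X)g|(\Omega)+\sum_j|\partial_{p_j}g|(\Omega)\le Cv^{2-n}\mu(I\times B_{2v}).
\]
The bracket $[\partial_{p_j},\partial_\tau+X]$ has $q$-component $M^{-1}e_j$. Thus Lemma \ref{lem:sp} applies to these $n+1$ fields, with $\Omega'=(\frac13,\frac23)\times B_1$. Since $g$ takes only the values $0$ and $1$,
\[
\inf_{a'\in\R}\|g-a'\|^r_{L^r(\Omega')}\ge2^{-r}|B_1|\int_{1/3}^{2/3}o_v(a+\tau/v)\,d\tau .
\]
The integrand is at most its mean on a set of positive measure. The claim follows with $\theta=1/r$.
\end{proof}

Fix a smooth $\eta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. Let $\psi_v=\eta(|\Pm|/v)$.

\begin{lemma}\label{lem:flux}
For every $\delta>0$ there are $T\ge1$ and $v_0\ge1$, independent of $(t_0,x_0)$, such that
\[
\left|\int_J\int\chi\,F^\top\partial_p\psi_v\right|\le\delta\,\mu(J\times B_{2v})\qquad\text{whenever }|J|=T\text{ and }v\ge v_0 .
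\]
\end{lemma}

\begin{proof}
We have $F^\top\partial_p\psi_v=v^{-1}a_t\circ D_v^{-1}$, where
\[
a_t(q,p)=\frac{\eta'(|\Pm|)}{|\Pm|}\,F(t,q)^\top M^{-1}(q)p .
\]
The functions $a_t$ are uniformly bounded, odd in $p$, and zero outside $B_1$.

Choose $s\in J$ satisfying \eqref{iso}. The flow $\varphi$ preserves $B_v$ and the volume. By \eqref{dom}, the $t$-derivative of $\chi_t\circ\varphi_{t-s}$ therefore has total variation at most $C\mu(J\times B_v)$ on $J\times B_v$. Hence
\[
\|\chi_t\circ\varphi_{t-s}-\chi_s\|_{L^1(B_v)}\le C\mu(J\times B_v),\qquad t\in J.
\]
In the inner integral, change variables by $\varphi_{t-s}$, replace $\chi_t\circ\varphi_{t-s}$ by $\chi_s$, and use \eqref{dil}. This gives
\[
\int_J\int\chi\,F^\top\partial_p\psi_v=Tv^{n-1}\int_{B_1}(\chi_s\circ D_v)\,A+\mathcal E,
\qquad A=\frac1T\int_Ja_t\circ\varphi_{v(t-s)}\,dt,
\]
with $|\mathcal E|\le C(T/v)\mu(J\times B_v)$. Since $\int_{B_1}A=0$, we may replace $\chi_s$ by $\chi_s-1$ if convenient. H\"older's inequality with $r'=1/(1-\theta)$ then bounds the integral over $B_1$ by $C\,o_v(s)^\theta\|A\|_{L^{r'}(B_1)}$. By \eqref{iso},
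\begin{equation}\label{fluxest}
\left|\int_J\int\chi\,F^\top\partial_p\psi_v\right|\le C\left(\|A\|_{L^{r'}(B_1)}+\frac Tv\right)\mu(J\times B_{2v}),
\end{equation}
with $C$ independent of $T$.

It remains to make $A$ small. As $|A|\le C$, smallness in $L^2(B_1)$ suffices. Let $\Pi$ be the orthogonal projection of $L^2(B_1)$ onto the $\varphi$-invariant functions. Then
\[
A=\frac{\eta'(|\Pm|)}{|\Pm|}\,\mathcal W\Big[\frac1T\int_JF(t,\cdot)\,dt\Big]+\frac1T\int_J(a_t-\Pi a_t)\circ\varphi_{v(t-s)}\,dt .
\]
By neutrality, the first term is uniformly small for large $T$. Fix such a $T$.

For the second term, cut $J$ into pieces of equal length $\ell$ and freeze $a_t$ on each piece. The error is at most $C\ell$, because $F$ is Lipschitz. Up to an isometry of $L^2(B_1)$, the average over each piece is now an ergodic average, of length $v\ell$, of a function $a_t-\Pi a_t$. By the mean ergodic theorem it tends to zero as $v\to\infty$. The convergence is uniform in $t$, because the averaging operators are contractions and $\{a_t\}$ is precompact by the Arzel\`a--Ascoli theorem. Choosing first $\ell$ small and then $v_0$ large makes the factor in \eqref{fluxest} at most $\delta$.
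\end{proof}

\subsection{Controllability with arbitrarily weak inputs}

\begin{proposition}\label{pro:weak}
Let $F$ be neutral and $\varepsilon>0$. There is $C$ with the following property. If $v\ge1$, $x_0,x_1\in B_v$, and $t_1-t_0\ge Cv$, then some input with $\sup|w|<\varepsilon$ steers \eqref{forced} from $x_0$ at time $t_0$ to $x_1$ at time $t_1$.
\end{proposition}

\begin{proof}
Let $T,v_0$ be given by Lemma \ref{lem:flux} for $\delta=\frac12\,4^{-(n+1)}$. Since $B_v$ increases with $v$, we may assume that $v$ exceeds any fixed constant, including $T$ and $v_0$.

\emph{Step 1: a monotone quantity.} Define the probability density
\[
\Lambda=\frac1Z\sum_{k\ge0}4^{-(n+1)k}\psi_{4^kv},\qquad Z=\frac43v^n\int\psi_1 .
\]
It satisfies $\Lambda\le Cv^{-n}$ everywhere, and $\Lambda\ge c_kv^{-n}$ on $B_{2\cdot4^kv}$ for constants $c_k>0$. Its mass outside $B_{4^kv}$ is at most $4^{-k-1}$. For $J=(a,a+T)$, put
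\[
m(t)=\int\chi_t\Lambda,\qquad E_J=\int_{J\times\cX}\Lambda\,d\mu .
\]
Apply Lemma \ref{lem:flux} at each scale $4^kv$, and note that $\psi_{4^{k+1}v}=1$ on $B_{2\cdot4^kv}$. The flux of the $k$th term of $\Lambda$ is then at most half the gain of the $(k+1)$th term. Summing in \eqref{bal}, we obtain
\begin{equation}\label{mono}
m(a+T)-m(a)\ge\tfrac12E_J .
\end{equation}
Integrating the flux by parts in $p$ and using \eqref{dom}, we also obtain, for a constant $C_1$,
\begin{equation}\label{osc}
|m(s)-m(a)|\le C_1E_J,\qquad s\in J.
\end{equation}

\emph{Step 2: reaching a fixed mass.} By \eqref{speed}, there is a constant $\kappa\ge2$ such that $\cR_t\subset B_{\kappa v/2}$ for $t\le t_0+3v$. On this time range, $\omega(t):=|\cR_t|/|B_{\kappa v}|$ is nondecreasing and equals $o_{\kappa v}(t)$. Lemma \ref{lem:iso} on $(a,a+1)$, together with \eqref{bal} for $\psi=1$, gives
\[
\omega(a+1)-\omega(a)\ge\frac cv\,\omega(a)^\theta .
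\]
In each unit step, therefore, either $\omega$ at least doubles or $\omega^{1-\theta}$ increases by at least $c/v$. By Lemma \ref{lem:mu}, $\omega(t_0+1)\ge cv^{-5n}$, so at most $C\log v$ steps are doublings. Take $\lfloor v\rfloor$ steps, starting in $[t_0+1,t_0+2]$. For large $v$, at least $v/2$ of them are of the second kind. Hence $\omega\ge c$ on $[t_0+2v,t_0+3v]$. It follows that $m\ge m_0$ there, with $m_0\in(0,\frac12)$ independent of $v$.

\emph{Step 3: reaching half of the mass.} Suppose that $m_0\le m(a)\le\frac12$. We claim that $E_J\ge c/v$. This is clear if $C_1E_J\ge m_0/2$. Otherwise, \eqref{osc} gives $\min\{m,1-m\}\ge m_0/2$ on $J$. Fix $k$ with $4^{-k-1}\le m_0/4$. For $s\in J$, both $\cR_s$ and its complement have $\Lambda$-mass at least $m_0/4$ inside $B_{4^kv}$. Thus $o_{4^kv}(s)\ge c$. Lemma \ref{lem:iso} yields $\mu(J\times B_{2\cdot4^kv})\ge cv^{n-1}$, and the claim follows.

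By \eqref{mono}, $m$ never decreases over a step of length $T$, and it increases by at least $c/v$ as long as $m_0\le m\le\frac12$. Every later time is reached by such steps from $[t_0+2v,t_0+3v]$. Hence $m(t)>\frac12$ for all $t\ge t_0+Cv$ outside a countable set.

\emph{Step 4: time reversal.} The map $(t,q,p)\mapsto(-t,q,-p)$ preserves $\Lambda$ and turns \eqref{forced} into the same system with the neutral force $F(-t,q)$. Therefore, the set of states at time $t$ from which $x_1$ is reachable at time $t_1$ has $\Lambda$-mass above $\frac12$, for all $t\le t_1-Cv$ outside a countable set. If $t_1-t_0>2Cv$, this set intersects $\cR_t$ for some $t$. Concatenating the two inputs completes the proof.
\end{proof}

\subsection{Steering to the desired trajectory}

In this subsection and the next two, we assume that
\begin{equation}\label{thr}
\alpha_i>\bar f_i,\qquad i=1,\dots,n.
\end{equation}
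Choose $T_0,\varepsilon>0$ such that $f^{\rm av}(t)=T_0^{-1}\int_t^{t+T_0}f$ satisfies $|f_i^{\rm av}|\le\alpha_i-\varepsilon$ for all $i$. The remainder $f^0=f-f^{\rm av}$ is bounded and Lipschitz. Its primitive
\[
\pi^0(t)=\int_0^tf^0=\frac1{T_0}\int_0^{T_0}\left(\int_0^\tau f-\int_t^{t+\tau}f\right)d\tau
\]
is bounded. Thus $f^0$, extended evenly to $t<0$, is neutral. If $|w|<\varepsilon$, the input $\hat u=w-f^{\rm av}$ is admissible and turns \eqref{loop} into \eqref{forced} with $F=f^0$.

Proposition \ref{pro:weak} now brings the arm to the reference modulo $2\pi$. It remains to remove the complete turns. Let $\Gamma(a,b)$ be the set of $k\in\Z^n$ such that an admissible input steers $(q_d(a),p_d(a))$ at time $a$ to $(q_d(b)+2\pi k,p_d(b))$ at time $b$. By periodicity of $M$,
\begin{equation}\label{semi}
0\in\Gamma(a,b),\qquad \Gamma(a,b)+\Gamma(b,b')\subset\Gamma(a,b').
\end{equation}

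\begin{lemma}\label{lem:wind}
\textbf{(i)} There are $d_0,C$ such that, for all $a\ge0$ and $y\in\R^n$ with $|y|\ge d_0$, some $k\in\Gamma(a,a+C|y|^{1/2})$ satisfies $|2\pi k-y|\le|y|/2$.

\textbf{(ii)} For every $R$ there is $T_R$ such that $\Gamma(a,a+T_R)$ contains all $k\in\Z^n$ with $|k|\le R$, for all $a\ge0$.
\end{lemma}

\begin{proof}
(i) We use action minimizers with prescribed displacement, as in Mather theory \cite{MAT}. Write $|y|=Lv^2$, with a constant $L$ to be chosen and $v\ge1$. On any interval $I$ of length $Lv$, minimize
\[
\int_I\left(\tfrac12\dot q^\top M(q)\dot q-\pi^0(t)^\top\dot q\right)dt
\]
over paths from $0$ to $y$. A minimizer exists by the direct method, and its Euler--Lagrange equation is \eqref{forced} with $F=f^0$ and $w=0$. Comparison with the straight path gives $\int_I|\dot q|^2\le C_2Lv^3$, with $C_2$ independent of $L$.

Fix $\gamma\in(0,\frac12)$ with $2\sqrt{\gamma C_2}\le\frac18$. The first and last portions of $I$ of length $\gamma Lv$ contain times $s_0$ and $s_1$, respectively, at which $|\dot q|^2\le C_2v^2/\gamma$. By the Cauchy--Schwarz inequality, the path travels at most $\sqrt{\gamma C_2}\,|y|$ in each portion. Hence $|q(s_1)-q(s_0)-y|\le|y|/8$.

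By Proposition \ref{pro:weak}, we can pass from the reference to this arc at time $s_0$, and from the arc back to the reference after time $s_1$, both modulo $2\pi$. Each connection takes a time $C_3v$. By \eqref{speed}, their total displacement is at most $C_4v^2$. Neither constant depends on $L$. Let $I$ start at $a+C_3v$, and follow a translate of the reference before and after the maneuver. We obtain $k\in\Gamma(a,a+(L+2C_3)v)$ with
\[
|2\pi k-y|\le|y|/8+C_4v^2+(L+2C_3)v\sup|\dot q_d| .
\]
Take $L=8C_4$. The right-hand side is then at most $|y|/2$ for all large $v$.

(ii) Let $T'=Cd_0^{1/2}$ and $\Sigma_a=\{k\in\Gamma(a,a+T'):|2\pi k|\le2d_0\}$. By (i), for each unit vector $\ell$ some $k\in\Sigma_a$ has $\ell^\top k>0$. Hence the cone generated by $\Sigma_a$ is $\R^n$, and each $\pm e_i$ is a nonnegative rational combination of elements of $\Sigma_a$. Only finitely many distinct sets $\Sigma_a$ occur. Therefore, there is one positive integer $N$ such that every element of $N\Z^n$ is a sum of elements of $\Sigma_a$, for every $a$.

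Given $|k|\le R$, apply Proposition \ref{pro:weak} on $\R^n/2\pi N\Z^n$. In a fixed time it realizes some $k'$ congruent to $k$ modulo $N$, and $|k'|\le C$ by \eqref{speed}. For every $a$, the vector $k-k'$ is a sum of at most $L_R$ elements of $\Sigma_a$, where $L_R$ depends only on $R$. Among a bounded number of consecutive intervals of length $T'$, one set $\Sigma_a$ occurs $L_R$ times. The claim follows from \eqref{semi}.
\end{proof}

\begin{proposition}\label{pro:steer}
Under \eqref{thr} there is $C$ such that, from any state at any time $t_0\ge0$, an admissible input steers \eqref{loop} to $\tilde x=0$ in a time at most $C\,\cT(\tilde x(t_0))$.
\end{proposition}

\begin{proof}
Let $v=1+|\dot{\tilde q}(t_0)|$. By Proposition \ref{pro:weak}, in a time $Cv$ we reach $\tilde x=(2\pi k,0)$ for some $k\in\Z^n$. By \eqref{speed}, $|k|\le C(|\tilde q(t_0)|+v^2)$. While $|2\pi k|\ge d_0$, Lemma \ref{lem:wind}(i) with $y=-2\pi k$ reduces $|k|$ by at least half in a time $C|k|^{1/2}$. These times are dominated by a geometric series with sum at most $C\,\cT(\tilde x(t_0))$. Lemma \ref{lem:wind}(ii) removes the remaining turns.
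\end{proof}

\subsection{Saturated control without velocity measurements}

Near the reference we use the law of \cite{VBS}, namely
\begin{equation}\label{local}
\hat u_i=-\alpha_i\tanh\big(\beta_i(\tilde q_i+x_{c,i})\big),\qquad \dot x_c=R_c(\hat u-K_cx_c),
\end{equation}
with the one-parameter tuning $\beta_i=\lambda^2/\alpha_i$, $K_c=\lambda^2I_n$, $R_c=\lambda^{-1}I_n$. The following lemma is a standard high-gain argument \cite{KHA}.

\begin{lemma}\label{lem:loc}
For every sufficiently large $\lambda$ there are $r_0,\gamma>0$ and $C_0\ge1$ such that the solutions of \eqref{loop}, \eqref{local} with $|(\tilde x,x_c)(s)|\le r_0$ satisfy
\[
|(\tilde x,x_c)(t)|\le C_0e^{-\gamma(t-s)}|(\tilde x,x_c)(s)|,\qquad t\ge s\ge0 .
\]
\end{lemma}

\begin{proof}
In the variable $\xi=(\tilde q,\dot{\tilde q}/\lambda,x_c)$, the linearization is $\dot\xi=(\lambda\mathcal A(t)+\mathcal B(t))\xi$. Here $\mathcal B$ is bounded uniformly in $\lambda\ge1$, and
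\[
\mathcal A=\begin{bmatrix}0&I_n&0\\-M^{-1}(q_d)&0&-M^{-1}(q_d)\\-I_n&0&-2I_n\end{bmatrix}.
\]
The eigenvalues of $\mathcal A$ are the roots of the Hurwitz polynomials $\mathsf mz^3+2\mathsf mz^2+z+1$, where $\mathsf m$ runs over the eigenvalues of $M(q_d)$. Thus $\mathcal A(t)$ stays in a compact set of Hurwitz matrices, and $\dot{\mathcal A}$ is bounded. The solution $Q(t)$ of $\mathcal A^\top Q+Q\mathcal A=-I_{3n}$ is therefore uniformly positive definite and bounded, with bounded derivative. This gives $\frac d{dt}\xi^\top Q\xi\le(C-\lambda)|\xi|^2$ for the linearization. For fixed $\lambda>C$, the nonlinear remainder is $O(|\xi|^2)$ uniformly in $t$, and the claim follows.
\end{proof}

Far from the reference we need a velocity estimate with a known error bound. Every admissible input gives $|\ddot{\tilde q}|\le c_0(1+|\dot{\tilde q}|)^2$ for a constant $c_0$. Put $h_0=1/(20c_0)$.

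\begin{lemma}\label{lem:diff}
Suppose that $s<t\le s+h$ with $h\le h_0$, and that $|\tilde q(\tau)-\tilde q(s)|\le h$ on $[s,t]$. Then $\nu=(\tilde q(t)-\tilde q(s))/(t-s)$ satisfies
\[
|\dot{\tilde q}(t)-\nu|\le\frac h{h_0}(1+|\nu|).
\]
\end{lemma}

\begin{proof}
Let $\sigma=1+\max_{[s,t]}|\dot{\tilde q}|$, attained at $\tau_*$, and let $d=\min\{(t-s)/2,\,1/(c_0\sigma)\}$. One of the times $\tau_*\pm d$ lies in $[s,t]$. Taylor's formula gives
\[
2h\ge(\sigma-1)d-\tfrac12c_0\sigma^2d^2\ge\tfrac12\sigma d-\tfrac12h .
\]
Thus $\sigma d\le5h<1/c_0$, which forces $d=(t-s)/2$. Consequently, on $[s,t]$,
\[
|\dot{\tilde q}-\nu|\le c_0\sigma^2(t-s)\le10c_0h\sigma\le\sigma/2 .
\]
At $\tau_*$ this gives $\sigma\le2(1+|\nu|)$, and the claim follows.
\end{proof}

\subsection{Trajectory tracking controller}

Fix $\lambda$ as in Lemma \ref{lem:loc}. Choose $h_1\in(0,\min\{1,h_0\}]$ with $h_1+(h_1/h_0)(1+h_1)\le r_0/2$, and set
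\[
\bar r=\tfrac12\min\{h_1^2,r_0\},\qquad r_1=\frac{\bar r}{3C_0}.
\]
By \eqref{speed}, periodicity of $M$, and Gronwall's inequality, there is a positive nonincreasing function $\Delta$ with the following property. Suppose that two solutions share an admissible input, and that their initial errors $\hat x,\tilde x$ satisfy $|\tilde x-\hat x|\le\Delta(|\hat x|)$. Then their errors stay within distance $r_1$ during the time $C\,\cT(\hat x)$ of Proposition \ref{pro:steer}, whatever the initial time.

The controller has three modes. It starts in \textbf{M1} with $x_c=0$.
\begin{itemize}
\item[\textbf{M1}] \emph{Tracking.} Apply \eqref{local} while $|\tilde q|+|x_c|<\bar r$. When this fails, go to \textbf{M2}.
\item[\textbf{M2}] \emph{Measurement.} Apply $\hat u=0$. For $h=h_0,h_0/2,h_0/4,\dots$ in turn, wait from the current time $s$ until $t-s=h$ or $|\tilde q(t)-\tilde q(s)|=h$. Form $\hat x=(\tilde q(t),\nu)$, with $\nu$ as in Lemma \ref{lem:diff}. Go to \textbf{M3} as soon as $(h/h_0)(1+|\nu|)\le\Delta(|\hat x|)$.
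\item[\textbf{M3}] \emph{Recovery.} Apply an input given by Proposition \ref{pro:steer} for the current time and the error $\hat x$. When it ends, set $x_c=0$ and return to \textbf{M1}.
\end{itemize}
We can now state the main result.

\begin{proposition}\label{pro:track}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $\alpha_i>\bar f_i$ for all $i$. Then the controller \textbf{M1}--\textbf{M3} achieves \textbf{O1}, \textbf{O2}, and \textbf{O3}. Every solution has finitely many switchings and at most one recovery. Moreover, there are $C,\gamma>0$ such that
\begin{equation}\label{rate}
|\tilde x(t)|\le Ce^{-\gamma(t-t_*)}\qquad\text{for }t\ge t_*:=t_0+C\big(1+|\dot{\tilde q}(t_0)|+|\tilde q(t_0)|^{1/2}\big).
\end{equation}
The order of $t_*-t_0$ is optimal: under any fixed torque bound, $|\tilde x(t)|\le1$ requires $t-t_0\ge c\,\cT(\tilde x(t_0))-C$.
\end{proposition}

\begin{proof}
\textbf{O1} and \textbf{O2} hold by construction. Call a state \emph{captured} if the mode is \textbf{M1} and $|(\tilde x,x_c)|\le r_1$. By Lemma \ref{lem:loc}, from a captured state we have $|\tilde q|+|x_c|\le2C_0r_1<\bar r$ forever, and the error decays exponentially.

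Suppose that the initial mode \textbf{M1} lasts until $t_0+h_1$. Apply Lemma \ref{lem:diff} on $[t_0,t_0+h_1]$ with $h=h_1$, noting that $|\nu|\le2\bar r/h_1\le h_1$. It gives $|\dot{\tilde q}(t_0+h_1)|\le r_0/2$, so Lemma \ref{lem:loc} applies from that time on. Hence, within a fixed time after $t_0$, either the state is captured or \textbf{M2} begins.

Mode \textbf{M2} lasts at most $2h_0$. During it, $\hat x$ is bounded by \eqref{speed}, so the test is passed after finitely many trials. At that moment, $|\tilde x-\hat x|\le\Delta(|\hat x|)$ by Lemma \ref{lem:diff}, and $\cT(\hat x)\le C\,\cT(\tilde x(t_0))$ by \eqref{speed}. The recovery steers $\hat x$ to zero, so the true state is captured when it ends. This proves \eqref{rate} and the claims on switching.

Before $t_*$, \eqref{speed} gives $|\tilde x|\le C\,\cT(\tilde x(t_0))^2$. If $|\tilde x(t_0)|\le r_1$, the state is captured from the start, and $|\tilde x(t)|\le C_0e^{-\gamma(t-t_0)}|\tilde x(t_0)|$. These bounds and \eqref{rate} are uniform in $t_0$, and together they give \textbf{O3}.

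Finally, suppose that $|\tilde x(t)|\le1$ under a bounded torque. Using \eqref{speed} backward from $t$, we find $|\dot{\tilde q}(t_0)|\le C(1+t-t_0)$ and $|\tilde q(t_0)|\le C(1+t-t_0)^2$. This is the lower bound.
\end{proof}

\begin{remark}
If $V$ is $2\pi$-periodic, gravity need not be compensated at the measured position. Proposition \ref{pro:track} also holds for $u=u_d(t)+\hat u$, with $u_d=f+\nabla V(q_d)$ and with $\bar f_i$ replaced by the corresponding mean of $u_{d,i}$. Indeed, the term $-\nabla V(q)$ preserves neutrality, and it adds only bounded terms to the Lagrangian in Lemma \ref{lem:wind}, to $\mathcal B$ in Lemma \ref{lem:loc}, and to the bound on $\ddot{\tilde q}$.
\end{remark}

\subsection{Sharpness of the threshold}

We now drop \eqref{thr} and consider arms whose inertia matrix depends on one joint angle, labeled $q_1$. This class contains every planar two-link arm, with $q_1$ the elbow angle. A prime denotes the components $2,\dots,n$ of a vector. By \eqref{ff}, $f'=\dot p_d'$, so $\bar f_j=0$ for $j\ge2$. Proposition \ref{pro:track} thus applies whenever $\alpha_1>\bar f_1$, however small the other levels are.

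\begin{proposition}\label{pro:sharp}
Let Assumptions \ref{a1} and \ref{a2} hold, with $M=M(q_1)$. There is a constant $C_M$, depending only on $M$, such that if
\[
\alpha_1+C_M|\alpha'|<\bar f_1,
\]
then no controller achieves \textbf{O2} and \textbf{O3}, even with full state measurements. If, in addition, $q_d$ is periodic, there are an initial time and a nonempty open set of initial states from which $|\dot q(t)|\to\infty$ under every admissible input.
\end{proposition}

\begin{proof}
\emph{Step 1: the action variable.} Completing the square gives
\[
2K=\frac{\dot q_1^2}{(M^{-1})_{11}}+p'^\top(M')^{-1}p',
\]
where $M'$ is the lower right block of $M$. For small $c_1>0$, consider the cone $\mathcal C=\{\dot q_1>0,\ |p'|<c_1\sqrt K\}$. On it, $p_1$ is a smooth function $\wp(q_1,K,p')$, periodic in $q_1$, and both $\wp$ and $\dot q_1$ are comparable to $\sqrt K$. Implicit differentiation gives $\wp_K=1/\dot q_1$ and $\wp_{p_j}=-\dot q_j/\dot q_1$ for $j\ge2$. The action
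\[
S(K,p')=\frac1{2\pi}\int_0^{2\pi}\wp\,dq_1
\]
is comparable to $\sqrt K$, homogeneous of degree one in $p$, and constant along free motions. As a function of $(q,p)$, it satisfies
\[
\partial_{p_1}S=S_K\dot q_1>0,\qquad \partial_{p_j}S=S_K\dot q_j+S_{p_j}\quad(j\ge2).
\]
At fixed $(K,p')$, we have $\int_0^{2\pi}dq_1/\dot q_1=2\pi S_K$ and $\int_0^{2\pi}(\dot q_j/\dot q_1)\,dq_1=-2\pi S_{p_j}$. It follows that
\[
\zeta=\int_0^{q_1}(\partial_pS-e_1)\,\frac{dq_1}{\dot q_1},
\]
also integrated at fixed $(K,p')$, is periodic in $q_1$. It satisfies $X\zeta=\partial_pS-e_1$. By homogeneity, $|\zeta|\le C/S$ and $|\partial_p\zeta|\le C/S^2$.

Let $g(t)=f(t)-\alpha_1e_1$. Along \eqref{loop}, inside $\mathcal C$ and for $S\ge1$,
\begin{equation}\label{drift}
\begin{split}
\frac d{dt}\big(S-g^\top\zeta\big)&=f_1-\alpha_1+(\hat u+\alpha_1e_1)^\top\partial_pS+O(1/S)\\
&\ge f_1-\alpha_1-C_5|\alpha'|-C/S ,
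\end{split}
\end{equation}
where $C_5=\sup_{\mathcal C}|\partial_{p'}S|$. Choose $c_2>0$ such that, on $\mathcal C$, the inequality $|p'|<c_2S$ implies $|p'|<\frac12c_1\sqrt K$. Let $C_M$ be the larger of the values of $C_5+1/c_2$ obtained for $M(q_1)$ and for $M(-q_1)$.

\emph{Step 2: the initial time.} Choose $\epsilon>0$ such that $\phi:=\alpha_1+C_M|\alpha'|+2\epsilon<\bar f_1$. After replacing $q$ by $-q$ if necessary, there are intervals $[a,t_1]$ on which $\int_a^{t_1}(f_1-\phi)$ is arbitrarily large. Let $t_0$ minimize $t\mapsto\int_a^t(f_1-\phi)$ on $[a,t_1]$. Then
\begin{equation}\label{pliss}
\int_{t_0}^t(f_1-\phi)\ge0,\qquad t\in[t_0,t_1].
\end{equation}
Since $f_1$ is bounded, $t_1-t_0$ is arbitrarily large. If $q_d$ is periodic, we may take $t_1=\infty$.

\emph{Step 3: the runaway.} Start in $\mathcal C$ with $|p'(t_0)|<1$ and $S(t_0)>S_0$, where $S_0$ is large and independent of $t_0$. As long as $t\le t_1$ and the solution stays in $\mathcal C$ with $S\ge S_0/2$, we have $C/S\le\epsilon$ and $|g^\top\zeta|\le1$. Then \eqref{drift}, \eqref{pliss}, and $\dot p'=\dot p_d'+\hat u'$ give
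\begin{align*}
S(t)&\ge S_0-2+\big(|\alpha'|/c_2+\epsilon\big)(t-t_0),\\
|p'(t)|&\le1+2\sup|p_d'|+|\alpha'|(t-t_0).
\end{align*}
For large $S_0$, these imply $S(t)>S_0/2$ and $|p'(t)|<c_2S(t)$. The solution therefore cannot leave this region before $t_1$, and its speed grows at least linearly under every admissible input. The initial errors can be taken in a fixed bounded set, which contradicts \textbf{O3}. The case $t_1=\infty$ gives the last claim.
\end{proof}

\begin{remark}
The mean of $f_1$ balances the mean centrifugal torque along the reference. If the joint spins, that balance is lost, and the mean accelerates the joint indefinitely. Thus any $\alpha_1<\bar f_1$ fails when the other levels are small enough. For $n=1$, the threshold is exactly $\bar f_1$.
\end{remark}

\begin{remark}
Some restriction on $M$ is needed in Proposition \ref{pro:sharp}. Suppose that the free motions are ergodic on $\{|\Pm|=1\}$, which occurs for some smooth metrics on $\mathbb T^2$ \cite{BD}. Since $G^\top\dot q$ is odd in $p$, we then have $\mathcal W[G]=0$ for every $G$. Every force with the regularity of Definition \ref{def:neutral} is neutral, including a large constant torque. By Proposition \ref{pro:weak}, any positive levels then suffice to steer every state to the reference modulo $2\pi$.
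\end{remark}

\section{Application to the PERA system}\label{sec:pera}

The three-joint PERA model used in \cite{VBS} has the inertia matrix
\[
M(q_1)=\begin{bmatrix}0.054+a\sin^2q_1&0&0.02\cos q_1\\0&0.024+a&0\\0.02\cos q_1&0&0.02\end{bmatrix},\qquad a=0.39936 .
\]
Both Propositions \ref{pro:track} and \ref{pro:sharp} apply. We have $\bar f_2=\bar f_3=0$, and for a periodic reference
\[
\bar f_1=\left|\left\langle\tfrac a2\sin(2q_{d,1})\,\dot q_{d,1}^2-0.02\sin(q_{d,1})\,\dot q_{d,1}\dot q_{d,3}\right\rangle\right|,
\]
where $\langle\cdot\rangle$ is the average over one period.

The circular trajectory of \cite{VBS} keeps $q_{d,1}=0$. Hence $\bar f=0$, and \textbf{M1}--\textbf{M3} tracks it globally with \emph{any} positive levels, at any speed of traversal. In particular, that trajectory cannot reveal the threshold.

Now let the shoulder move, with $q_d=(\frac\pi4+\frac12\sin\omega t,\,0,\,0)$. Then
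\[
\bar f_1=\frac{a\omega^2}8\big\langle\cos(\sin\omega t)\cos^2\omega t\big\rangle=\frac{a\,\mathrm J_1(1)}8\,\omega^2\approx0.02197\,\omega^2,
\]
where $\mathrm J_1$ is the Bessel function. At the upper turning point, $|f_1|\approx0.211\,\omega^2$. Thus global tracking is possible with $\alpha_1=0.022\,\omega^2$, which is less than one ninth of the peak feedforward torque, and with arbitrarily small $\alpha_2,\alpha_3$.

In contrast, for $\alpha_1=0.021\,\omega^2$ and sufficiently small $\alpha_2,\alpha_3$, the speed diverges from an open set of initial states under every admissible input. This includes the inputs generated by \eqref{local} for all choices of $\beta$, $K_c$, and $R_c$. Therefore, Proposition 3 of \cite{VBS} does not hold as stated.

\section{Concluding remarks and future work}\label{sec:con}

For a known frictionless arm with revolute joints, the oscillating part of the feedforward torque places no lower bound on the feedback levels needed for global tracking. Levels above the mean suffice, using positions only and with a transient time of optimal order. When the inertia depends on one joint angle, this bound is sharp.

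The result has limits. The recovery inputs come from an existence proof and rely on the exact model. The constants in \eqref{rate} are not explicit, and we have not quantified robustness to noise or model errors. We also do not claim that \eqref{local} alone is globally stabilizing above the threshold. Natural next problems are to find a closed-form feedback that attains the threshold, to settle the borderline case $\alpha_i=\bar f_i$, and to determine the exact set of sufficient levels for a general inertia matrix.

\begin{thebibliography}{99}

\bibitem{LKOS} A. Lor\'ia, R. Kelly, R. Ortega, and V. Santib\'a\~nez, ``On global output feedback regulation of Euler--Lagrange systems with bounded inputs,'' \emph{IEEE Trans. Autom. Control}, vol. 42, no. 8, pp. 1138--1143, 1997.

\bibitem{BCS} P. Borja, C. Chan-Zheng, and J. M. A. Scherpen, ``Stabilization of physical systems via saturated controllers with only partial state measurements,'' arXiv:2109.08111, 2021.

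\bibitem{LN} A. Lor\'ia and H. Nijmeijer, ``Bounded output feedback tracking control of fully actuated Euler--Lagrange systems,'' \emph{Systems \& Control Letters}, vol. 33, no. 3, pp. 151--161, 1998.

\bibitem{AGUI} E. Agui\~naga-Ruiz, A. Zavala-R\'io, V. Santib\'a\~nez, and F. Reyes, ``Global trajectory tracking through static feedback for robot manipulators with bounded inputs,'' \emph{IEEE Trans. Control Syst. Technol.}, vol. 17, no. 4, pp. 934--944, 2009.

\bibitem{ZAS} A. Zavala-R\'io, E. Agui\~naga-Ruiz, and V. Santib\'a\~nez, ``Global trajectory tracking through output feedback for robot manipulators with bounded inputs,'' \emph{Asian J. Control}, vol. 13, pp. 430--438, 2011.

\bibitem{ROS} J. G. Romero, R. Ortega, and I. Sarras, ``A globally exponentially stable tracking controller for mechanical systems using position feedback,'' \emph{IEEE Trans. Autom. Control}, vol. 60, no. 3, pp. 818--823, 2015.

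\bibitem{VBS} J. van der Veen, P. Borja, and J. M. A. Scherpen, ``Trajectory tracking for robotic arms with input saturation and only position measurements,'' arXiv:2010.11712, 2020.

\bibitem{LOB} C. Lobry, ``Controllability of nonlinear systems on compact manifolds,'' \emph{SIAM J. Control}, vol. 12, pp. 1--4, 1974.

\bibitem{BON} B. Bonnard, ``Contr\^olabilit\'e des syst\`emes non lin\'eaires,'' \emph{C. R. Acad. Sci. Paris S\'er. I}, vol. 292, pp. 535--537, 1981.

\bibitem{HAI} M. Hairer, ``A probabilistic argument for the controllability of conservative systems,'' arXiv:math-ph/0506064, 2005.

\bibitem{GT} V. Gelfreich and D. Turaev, ``Unbounded energy growth in Hamiltonian systems with a slowly varying parameter,'' \emph{Commun. Math. Phys.}, vol. 283, pp. 769--794, 2008.

\bibitem{BIN1} D. Burago, S. Ivanov, and A. Novikov, ``A survival guide for feeble fish,'' \emph{St. Petersburg Math. J.}, vol. 29, pp. 33--42, 2018.

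\bibitem{BIN2} D. Burago, S. Ivanov, and A. Novikov, ``Feeble fish in time-dependent waters and homogenization of the G-equation,'' \emph{Commun. Pure Appl. Math.}, vol. 73, 2020; arXiv:1712.08395.

\bibitem{KS} S. Kryzhevich and E. Stepanov, ``The saga of a fish: from a survival guide to closing lemmas,'' \emph{J. Differential Equations}, vol. 267, 2019; arXiv:1801.06200.

\bibitem{FLW} B. Franchi, G. Lu, and R. L. Wheeden, ``Representation formulas and weighted Poincar\'e inequalities for H\"ormander vector fields,'' \emph{Ann. Inst. Fourier}, vol. 45, pp. 577--604, 1995.

\bibitem{GN} N. Garofalo and D.-M. Nhieu, ``Isoperimetric and Sobolev inequalities for Carnot--Carath\'eodory spaces and the existence of minimal surfaces,'' \emph{Commun. Pure Appl. Math.}, vol. 49, pp. 1081--1144, 1996.

\bibitem{MAT} J. N. Mather, ``Action minimizing invariant measures for positive definite Lagrangian systems,'' \emph{Math. Z.}, vol. 207, pp. 169--207, 1991.

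\bibitem{KHA} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.

\bibitem{BD} K. Burns and V. J. Donnay, ``Embedded surfaces with ergodic geodesic flows,'' \emph{Int. J. Bifurcation and Chaos}, vol. 7, pp. 1509--1527, 1997.

\end{thebibliography}

\end{document}
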